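\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Where power-law feature diffusion on hypergraphs stops converging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
HyperND spreads labels and features over a hypergraph by a normalized nonlinear iteration. It is known to converge when the input is positive and the degrees $a,b$ of its two nonlinearities satisfy $ab=1$. We determine how far these hypotheses can be relaxed for power nonlinearities with $a,b>0$ on weighted hypergraphs. With positive inputs, convergence is guaranteed exactly when $ab\le 1$, and on uniform hypergraphs exactly when $ab\le1$ or $a=1$. For every $ab>1$, the diffusion on suitable hypergraphs with large hyperedges can imitate any continuous self-map of a cube, and in particular it can be chaotic. With signed inputs, convergence is guaranteed on uniform hypergraphs exactly when $a=1$, and on general hypergraphs for no exponents. Even the arithmetic-mean diffusion can oscillate forever on six nodes. The cause is the normalization: after a change of norm, every well-defined orbit converges whenever $ab\ge1$, for inputs of any sign.
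\end{abstract}

\section{Introduction}

Label spreading predicts the classes of the nodes of a graph or hypergraph by repeatedly averaging the known labels over edges \cite{zhou04,zhou07}. The iteration is a linear contraction, so it has a limit whatever the input. Nonlinear averages give more flexible models, but then the existence of a limit needs proof.

Prokopchik, Benson and Tudisco \cite{pbt} give such a proof for HyperND. This method diffuses labels and features together, applies homogeneous nonlinearities of degrees $a$ and $b$ at the hyperedges and nodes, and rescales the embedding after each step. Their theorem assumes that $ab=1$ and that the input is entrywise positive. They list positivity as a limitation, since it excludes word embeddings and centered features. They also illustrate numerically that an iteration of degree $1.5$ may fail to converge. That iteration moves values around a directed cycle, however, so it is not a hypergraph diffusion. The distinction matters, because interactions in a hypergraph are symmetric, and symmetry often supplies a Lyapunov function. Their example therefore does not show that either hypothesis is needed.

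Here we find all positive exponents for which HyperND with power nonlinearities always converges, for positive and for signed inputs, and on uniform and on general hypergraphs. Outside the range covered by Perron--Frobenius theory, exactly one case survives: $a=1$ on uniform hypergraphs. The transition at $ab=1$ is abrupt. For every $ab>1$, however close to one, there are weighted hypergraphs with positive inputs on which the diffusion follows any prescribed continuous map of a cube, up to an arbitrarily small error per application of the map. With signed inputs, two different hyperedge sizes already destroy convergence for the arithmetic mean.

All the examples come from a mismatch between the influence of a hyperedge on its neighbors and its share of the normalizing function. Removing the mismatch gives a method with the same cost per step that converges for signed features and every power mean of positive order.

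\section{Problem set-up}

Let $H=(V,E,w)$ be a hypergraph with positive weights and positive degrees $\delta_i=\sum_{e\ni i}w(e)$, and let $D$ be the diagonal degree matrix. We call $H$ \emph{uniform} if all its hyperedges have the same size. We describe an embedding $F$ by $x=D^{-1/2}F$, which has one row per node.

Write $[z]^r=\operatorname{sign}(z)|z|^r$, applied entrywise. Fix $a,b>0$ and put $q=ab$. Define
\begin{equation}\label{eq:maps}
\mu_e(x)=\Big[\frac1{|e|}\sum_{i\in e}[x_i]^b\Big]^a,\qquad
P(x)_i=\frac1{\delta_i}\sum_{e\ni i}w(e)\mu_e(x),\qquad
\varphi(x)^2=\sum_{e}w(e)\|\mu_e(x)\|_2^2 .
\end{equation}
The choice $(a,b)=(1/p,p)$ is the $p$-power mean. The function $\varphi$ in \cite{pbt} has an extra factor $2$, which we absorb into the weights. This does not change $P$.

Let $N=\varphi^{1/q}$, which is homogeneous of degree one. Given $\alpha\in(0,1)$ and an input $u$ with $N(u)=1$, HyperND is the iteration $x^{t+1}=T(x^t)$, where
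\begin{equation}\label{eq:T}
T(x)=\tilde x/N(\tilde x),\qquad \tilde x=\alpha P(x)+(1-\alpha)u .
\end{equation}
For $q=1$ this is the iteration of \cite{pbt}. For $q\ne1$ we divide by $\varphi^{1/q}$ so that the iterates still satisfy $\varphi=1$. The \emph{default start} is $x^0=u$. An orbit is \emph{well defined} if no division by zero occurs, which is automatic when $u$ and $x^0$ are positive.

We say that an instance \emph{fails robustly} if all starting points in some neighborhood of the default start have well-defined orbits that do not converge. We call it \emph{chaotic} if there are an integer $L$ and disjoint closed sets $C_0,C_1$ such that, for every binary sequence $(j_t)$, some well-defined orbit has $x^{tL}\in C_{j_t}$ for all $t$. Such an orbit cannot converge unless $(j_t)$ is eventually constant. All our examples have a single input column.

\section{Background and related work}

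\subsection{Nonlinear Perron--Frobenius theory}

An order-preserving map of the positive cone that is homogeneous of degree $q<1$ contracts Hilbert's projective metric \cite{bushell,gth}. For $q=1$ an additional condition is needed; see \cite{lins} for recent criteria. In \cite{nhols}, strict contraction comes from the positive input, and \cite{pbt} applies this to HyperND. These arguments account for the case $ab\le1$, $u>0$ below, which is not new. We do not use the variational description of the limit stated in \cite{pbt}.

\subsection{Lyapunov functions and universal dynamics}

Analog networks with symmetric couplings have Lyapunov functions \cite{mw}, as do hypergraph diffusions defined as gradient flows \cite{acdot}. Likewise, nonlinear power methods increase a convex function over a sphere \cite{boyd,jnrs}. Our convergence proof combines this ascent principle with the finite-length argument of Absil, Mahony and Andrews \cite{ama}.

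Smale \cite{smale} and Boldrin and Montrucchio \cite{bm} showed that competitive systems and concave growth models can contain arbitrary dynamics. We prove a result of this kind for \eqref{eq:T}, where the couplings are symmetric and the only other feedback is one scalar. The construction borrows the idea of storing a vector in successive values of a delayed scalar signal \cite{appeltant}. It also uses the fact that ratios of positive exponential sums are universal approximators \cite{cgp}.

\section{The range of convergence of nonlinear diffusion}

We say that convergence is \emph{guaranteed} on a class of instances if every well-defined orbit of \eqref{eq:T} converges, for every $\alpha\in(0,1)$. For positive inputs we consider only positive starting points.

\begin{theorem}\label{thm:main}
Let $a,b>0$. On weighted hypergraphs, with no bound on the hyperedge size, convergence is guaranteed exactly in the following cases.
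\begin{center}
\begin{tabular}{lcc}
\toprule
 & all hypergraphs & uniform hypergraphs\\
\midrule
positive inputs & $ab\le1$ & $ab\le1$ or $a=1$\\
signed inputs & never & $a=1$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The role of $a=1$ can be explained as follows. The influence of a hyperedge on its neighbors is governed by $w(e)|e|\,|\mu_e|^{1+1/a}$, whereas its share of $\varphi^2$ is $w(e)\mu_e^2$. These are proportional for all values of $\mu$ only if $a=1$ and $H$ is uniform. Otherwise we can build a chain of hyperedges of rapidly decreasing influence whose last member dominates $\varphi$. Information then moves down the chain in one direction, and the normalization carries it back to the beginning.

The next subsections state stronger results that imply Theorem~\ref{thm:main}. All proofs are in the appendices.

\subsection{Homogeneity larger than one}

\begin{theorem}\label{thm:univ}
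Let $ab>1$ and $\alpha\in(0,1)$. Let $f:[0,1]^d\to[0,1]^d$ be continuous, $\xi_0\in[0,1]^d$ and $\tau>0$. There are a connected weighted hypergraph, uniform if $a\ne1$, a positive input $u$, an integer $L$, an open set $\cO$ of positive embeddings and a continuous map $\Xi:\RR^V_{\ge0}\to[0,1]^d$ such that:
\begin{enumerate}
\item[(i)] $T^L(\cO)\subset\cO$, and $\|\Xi(T^Lx)-f(\Xi(x))\|<\tau$ for all $x\in\cO$;
\item[(ii)] $u\in\cO$ and $\|\Xi(u)-\xi_0\|<\tau$;
\item[(iii)] there are points $x_\xi\in\cO$, depending continuously on $\xi\in[0,1]^d$, with $\|\Xi(x_\xi)-\xi\|<\tau$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:chaos}
Let $ab>1$ and $\alpha\in(0,1)$. Among instances with positive input, some fail robustly and some are chaotic, with positive orbits. The hypergraphs can be chosen uniform if $a\ne1$.
\end{corollary}

In these examples $P$ is smooth and order preserving on the positive cone, so $ab=1$ is the only hypothesis of \cite{pbt} that is violated.

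\subsection{Signed features}

\begin{theorem}\label{thm:signed}
\begin{enumerate}
\item[(i)] For all $a,b>0$ there is a chaotic instance with signed input, for some $\alpha$, on a connected weighted hypergraph that is uniform if $a\neq1$.
\item[(ii)] For every $p$-power mean with $p>0$ there are instances with signed input and arbitrarily small $\alpha$ that fail robustly. The hypergraphs are connected and weighted, and uniform if $p>2$.
\end{enumerate}
\end{theorem}

For the arithmetic mean, $P$ is linear and Theorem~\ref{thm:main} guarantees convergence on uniform hypergraphs. No second hyperedge size can be allowed, and small examples show this.

\begin{theorem}\label{thm:two}
Let $a=b=1$ and let $2\le k<k'$ be integers. There are a connected weighted hypergraph with $2k'$ nodes and hyperedge sizes $k$ and $k'$, a signed input and an $\alpha$ for which HyperND fails robustly. One can take $\alpha$ arbitrarily close to $2k'/(3k'+k)$.
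\end{theorem}

For sizes $2$ and $3$, this gives six nodes and $\alpha\approx6/11$.

\subsection{Convergence with a matched normalization}

Define
\[
\psi(x)=\Big(\sum_e w(e)\,|e|\,\|\mu_e(x)\|_{1+1/a}^{1+1/a}\Big)^{a/(a+1)} .
\]
Like $\varphi$, this function is homogeneous of degree $q$ and is computed in one pass over the hyperedges.

\begin{theorem}\label{thm:fix}
Replace $\varphi$ by $\psi$ in \eqref{eq:T}. On every weighted hypergraph and for every $\alpha\in(0,1)$, every well-defined orbit converges, provided that either $\max\{a,b\}\ge1$, or $u$ and $x^0$ are positive.
\end{theorem}

The first condition holds whenever $ab\ge1$. For power means with $p>0$, signed features therefore need not be shifted to ensure a limit.

\subsection{Details and limitations}

Except in Theorem~\ref{thm:two}, our examples use very large hyperedges and widely varying weights. We do not classify the exponents for a fixed hyperedge size, and we make no claim about how often oscillations occur on real data. For signed inputs on uniform hypergraphs with $0<p\le2$, $p\ne1$, we obtain chaotic orbits but do not prove robust failure. Theorem~\ref{thm:fix} asserts neither uniqueness of the limit nor a rate, and it leaves open signed inputs with $a,b<1$.

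\appendix

\section{On directed networks inside hypergraphs}

In the constructions we use the iteration
\begin{equation}\label{eq:free}
T(x)=\frac{P(x)+u_0}{N(P(x)+u_0)},\qquad N(u_0)>0 .
\end{equation}
It equals \eqref{eq:T} with $u=u_0/N(u_0)$ and $\alpha=1/(1+N(u_0))$. The substitution $(x,w,u_0)\to(\Lambda x,\Lambda^{-2q}w,\Lambda^qu_0)$ gives a conjugate iteration and multiplies $N(u_0)$ by $\Lambda^{q-1}$. Hence, \emph{if $q\ne1$, an example for one $\alpha$ yields an example for every $\alpha$.}

A \emph{network} consists of a strictly lower triangular matrix $A\in\RR_{\ge0}^{n\times n}$ and vectors $v\in\RR^n$, $\pi\in\RR^n_{\ge0}$. Its map is
\[
g(s)=\tilde s/\|\tilde s\|_\pi,\qquad \tilde s=\big[A[s]^b+v\big]^a,\qquad \|s\|_\pi^2=\sum_i\pi_is_i^2,
\]
defined where $\|\tilde s\|_\pi>0$.

\begin{lemma}\label{lem:real}
Fix a network, a compact subset $\cK\ni0$ of the domain of $g$, and $\tau>0$. There are a connected weighted hypergraph, a vector $u_0$ with $N(u_0)>0$, a set $\cX\subset\RR^V$, and continuous maps $\Pi:\RR^V\to\RR^n$ and $\iota:\cK\to\cX$ such that
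\begin{itemize}
\item $\iota(0)=u$, and $\|\Pi(\iota(s))-g(s)\|<\tau$ for $s\in\cK$;
\item if $x\in\cX$ and $\Pi(x)\in\cK$, then $T(x)$ is defined, lies in $\cX$, and satisfies $\|\Pi(T(x))-g(\Pi(x))\|<\tau$.
\end{itemize}
Moreover, any one of the following can be arranged.
\begin{enumerate}
\item[(A)] If $q>1$: $\cX$ is open, $u>0$ if $v\ge0$, and $H$ is uniform if $a\ne1$.
\item[(B)] For any $q$: $H$ is uniform if $a\ne1$.
\item[(C)] If $q=1$, $n=2$ and $\pi>0$: $\cX$ is open, $N(u_0)$ is as large as desired, and $H$ is uniform if $b>2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A small change of $\pi$ changes $g$ little on $\cK$, so assume $\pi>0$. We first prove (A).

\emph{Step 1: symmetric couplings.} For small $\eta>0$, choose numbers $\lambda_i>0$ and positive integers $\zeta_i$, and put
\[
W_i=\pi_i/\lambda_i^2,\qquad m_i=W_i\zeta_i\lambda_i^{1+1/a}=\pi_i\zeta_i\lambda_i^{1/a-1}.
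\]
We require that
\begin{equation}\label{eq:hier}
m_i/m_j=o(\eta)\quad\text{as }\eta\to0,\quad\text{whenever } j<i .
\end{equation}
If $a\ne1$, take $\zeta_i=1$ and solve $m_i=\eta^{2i}$ for $\lambda_i$. If $a=1$, take $\lambda_i=1$ and $\zeta_i=\lceil\eta^{-2}\rceil^{n-i}$.

Introduce the following affine forms on $\RR^n$, each with its own constant $\beta>0$:
\begin{align*}
\ell(s)&=\beta\,(s_j+\eta s_i), &\beta^{b+1}\eta&=m_iA_{ij}, &&\text{for each }A_{ij}>0;\\
\ell(s)&=\beta\,([v_i]^{1/b}+\eta s_i), &\beta^{b+1}\eta&=m_i, &&\text{for each }i .
\end{align*}
Let $\ell_i\ge0$ denote the coefficient of $s_i$ in $\ell$, and set $R_i(s)=m_i^{-1}\sum_\ell \ell_i[\ell(s)]^b$. Then
\[
R_i(s)=\big[[v_i]^{1/b}+\eta s_i\big]^b+\sum_{j<i}A_{ij}[s_j+\eta s_i]^b+\sum_{j>i}\frac{m_j}{\eta m_i}A_{ji}[s_i+\eta s_j]^b .
\]
By \eqref{eq:hier}, $R(s)\to A[s]^b+v$ uniformly on $\cK$. Fix $\eta$ so small that $\hat s=[R(s)]^a$ is nonzero and $\hat s/\|\hat s\|_\pi$ is within $\tau/2$ of $g(s)$ on $\cK$.

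\emph{Step 2: the hypergraph.} Put
\[
Z_\ell=\sum_i\ell_i/\lambda_i,\qquad \theta_{i\ell}=\frac{\gamma Z_\ell^b\,\ell_i}{W_i\zeta_i\lambda_i},
\]
with $\gamma>0$ so small that $\sum_\ell\theta_{i\ell}<1$ for all $i$. For a large integer $k$, take a class of nodes $V_\ell$ for each form and one more class $V_0$, all of size $k\max_i\zeta_i$.

A hyperedge of \emph{type $i$} consists of $\lfloor\theta_{i\ell}\zeta_ik\rfloor$ nodes from each $V_\ell$, completed to size $\zeta_ik$ by the first nodes of $V_0$. Include all such hyperedges, and divide the total weight $W_i$ equally among those of type $i$. Also include $V_0$ as a hyperedge, with a large weight $\Omega$. Every hyperedge contains the first node of $V_0$, so $H$ is connected. It is uniform if all $\zeta_i=1$. Set
\[
u_0=\ell(0)/Z_\ell+1/\Omega\ \text{ on }V_\ell,\qquad u_0=1/\Omega\ \text{ on }V_0 .
\]
This is positive if $v\ge0$.

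Fix a hyperedge $e_i$ of each type and define $\Pi(x)_i=\mu_{e_i}(x)/\lambda_i$. Let $\cX$ be the open set given by
\begin{equation}\label{eq:adm}
\|x\|_\infty<M,\qquad |\mu_e(x)-\mu_{e_i}(x)|<\kappa\ \text{ for all $e$ of type $i$},\qquad |\mu_{V_0}(x)|<\Omega^{-2/3}.
\end{equation}
Here $M$ is one plus the maximum of $|\ell(s)|/(Z_\ell\,c(s))$ over all forms and $s\in\cK$, where $c(s)=\gamma^{1/b}\|\hat s\|_\pi^{1/q}$. We choose $\kappa$ small, then $k$ large, then $\Omega$ large. Below, $\approx$ denotes an error that can be made uniformly small in this way.

\emph{Step 3: one iteration.} Let $x\in\cX$ and $s=\Pi(x)\in\cK$, and put $\tilde x=P(x)+u_0$. On $V_0$ we have
\[
|\tilde x|\le|\mu_{V_0}(x)|+O(1/\Omega)\le2\Omega^{-2/3}.
\]
For a node of $V_\ell$, the share of its degree that comes from type $i$ is asymptotically proportional to $W_i\zeta_i\theta_{i\ell}$. It therefore tends to $\ell_i/(\lambda_iZ_\ell)$ as $k\to\infty$. Thus $\tilde x\approx\ell(s)/Z_\ell$ on $V_\ell$, and for $e$ of type $i$,
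\[
\mu_e(\tilde x)\approx\Big[\sum_\ell\theta_{i\ell}Z_\ell^{-b}[\ell(s)]^b\Big]^a=\gamma^a\lambda_i\hat s_i .
\]
The hyperedge $V_0$ contributes $O(\Omega^{1-4q/3})\approx0$ to $\varphi(\tilde x)^2$. Since $W_i\lambda_i^2=\pi_i$, we obtain $N(\tilde x)\approx c(s)$ and $\Pi(T(x))\approx\hat s/\|\hat s\|_\pi$. This is the required approximation.

It remains to check \eqref{eq:adm} for $T(x)$. The first condition holds by the choice of $M$. For the second, exchanging two nodes of $V_\ell$ is an automorphism of $H$ that preserves $u_0$. It changes the mean of $[x]^b$ over a hyperedge by at most $2M^b/k$. Hence the variation of $\tilde x$ within each $V_\ell$ tends to zero as $k\to\infty$, with $\kappa$ fixed. Hyperedges of one type have the same nodes in $V_0$ and equally many in each $V_\ell$, so the second condition follows. Finally,
\begin{equation}\label{eq:ground}
|\mu_{V_0}(T(x))|\le\big(2\Omega^{-2/3}/N(\tilde x)\big)^q<\Omega^{-2/3}
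\end{equation}
for large $\Omega$, because $q>1$.

Define $\iota(s)$ by performing the update with hyperedge values $\lambda_is_i$ on type $i$ and $0$ on $V_0$. The same estimates apply, and $\iota(s)$ is constant on each $V_\ell$. At $s=0$ we get $N(u_0)\approx c(0)>0$ and $\iota(0)=u$. This proves (A).

\emph{Case (B).} Take two copies of the construction that share $V_0$, and halve the weights of the typed hyperedges. Set $u_0=0$ on $V_0$, and give the second copy the opposite input. Restrict $\cX$ to vectors that vanish on $V_0$ and are opposite on the two copies, reading $\Pi$ and \eqref{eq:adm} on the first copy. Since $\mu_e$ is odd, $T$ preserves this symmetry. The values on $V_0$ remain exactly zero, and the rest of Step 3 did not use $q>1$.

\emph{Case (C).} Here $1/a=b$. Step 3 remains valid, including \eqref{eq:ground}, if $c(s)>3$ on $\cK$. It therefore suffices to show that an arbitrarily large $\gamma$ can be fixed before $\eta$. Take $\lambda_1=1$, $\lambda_2=\eta$ and $\zeta_2=1$. Take $\zeta_1=1$ if $b>2$, and $\zeta_1=\lceil\eta^{-2}\rceil$ otherwise. Then $m_2/m_1=\pi_2\eta^{b-1}/(\pi_1\zeta_1)$, so \eqref{eq:hier} holds. Now $\theta_{i\ell}=\gamma(Z_\ell\lambda_i)^b\ell_i/m_i$, and its nonzero values are among
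\[
\gamma\eta^b,\qquad \gamma(2\eta)^bA_{21},\qquad \gamma2^bA_{21}\frac{m_2}{\eta m_1}.
\]
These tend to zero with $\eta$, so $\sum_\ell\theta_{i\ell}<1$ holds for any fixed $\gamma$. Finally, $N(u_0)\approx c(0)$ grows without bound with $\gamma$.
\end{proof}

We also need the standard covering argument for interval maps.

\begin{lemma}\label{lem:cover}
Let $\Xi$ be a continuous real function on a set $\cX$, and let $I_0,I_1$ be disjoint compact intervals. Let $S$ map $\{x\in\cX:\Xi(x)\in I_0\cup I_1\}$ continuously into $\cX$. Suppose that, for each $j$, $\Xi(Sx)$ lies below both intervals when $\Xi(x)$ is one endpoint of $I_j$, and above both when it is the other. If $\Xi$ covers $I_0\cup I_1$ along some path in $\cX$, then for each binary sequence $(j_t)$ there is an $x$ with $\Xi(S^tx)\in I_{j_t}$ for all $t$.
\end{lemma}

\begin{proof}
Choose a subpath along which $\Xi$ stays in $I_{j_0}$ and joins its endpoints. Its image under $S$ is again a path that covers both intervals. Repeating this gives nested compact parameter intervals, and any common point works.
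\end{proof}

\section{Proof of Theorem \ref{thm:univ} and Corollary \ref{cor:chaos}}

Identify the cube with $I=[0.4,0.5]^d$. Let $J=(0.38,0.52)^d$, and let $\operatorname{pr}$ be the nearest-point projection onto $I$. By Tietze's theorem there is a continuous $\hat f:[0,2/3]^d\to[0.25,0.5]^d$ that equals $f\circ\operatorname{pr}$ on $\bar J$, sends $0$ to $\xi_0$, and adds $0.15$ to every coordinate on $[0.1,0.2]^d\cup[0.25,0.35]^d$. Fix $\tau'>0$, small in terms of $\tau$ and the modulus of continuity of $\hat f$.

\paragraph{Step 1: exponential sums.}
Let $\chi(\xi)_j=\xi_j^{q^{d-j}}$. Take a fine finite net $\{\xi^l\}$ in $[0,2/3]^d$ and then a large $\Lambda$. Put
\[
\omega_l=2\Lambda\chi(\xi^l)\ge0,\qquad c_{0l}=Ce^{-\Lambda\|\chi(\xi^l)\|^2},\qquad c_{jl}=c_{0l}\,\hat f_j(\xi^l)^{q^{-j-1}}\quad(1\le j\le d),
\]
and $S_j(\xi)=\sum_lc_{jl}e^{\langle\omega_l,\chi(\xi)\rangle}$. Choose $C$ so that $S_0\ge2$. The ratio $S_j/S_0$ is an average of the numbers $\hat f_j(\xi^l)^{q^{-j-1}}$, with weights proportional to $e^{-\Lambda\|\chi(\xi)-\chi(\xi^l)\|^2}$. Since $\chi$ is a homeomorphism onto its image, we can make the vector with entries $(S_j/S_0)^{q^{j+1}}$ uniformly $\tau'/2$-close to $\hat f$.

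\paragraph{Step 2: the network.}
Take $\pi=(0,\dots,0,1)$. For $v\ge0$ with $v_n>0$, the nonnegative orbits of $g$ can be written as $(s^t)^b=Y^t/r_t$, where
\[
Y^{t+1}=(AY^t+r_tv)^q,\qquad r_{t+1}=Y^{t+1}_n .
\]
Multiplying $Y^t$ and $r_t$ by $\beta^{q^t}$, for a constant $\beta>0$, preserves these equations and leaves $s^t$ unchanged.

For a sequence $z$, write $(\Delta z)_t=z_{t-1}^q$. Each coordinate of $Y$ is $\Delta$ applied to a nonnegative combination of $r$ and of earlier coordinates. Let $m\ge d$, $Q=q^m$, $L=m+d+1$ and $\ep>0$. Using one coordinate for each application of $\Delta$, build the network
\[
E_l=\Delta^m\Big(\Delta^dr+\frac1Q\sum_{j=1}^d\omega_{lj}\Delta^{d-j}r\Big),\qquad
r=\Delta\Big(\ep r+\sum_{j=0}^d\Delta^j\Big(\sum_lc_{jl}E_l\Big)\Big).
\]
It has $v\ge0$, $v_n=\ep$ and depth $L+d$. Once the initial state has left the network, the output satisfies
\begin{equation}\label{eq:rec}
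r_t=\Big(\ep r_{t-1}+\sum_{j=0}^d\Big(\sum_lc_{jl}E_l\langle t-L-j\rangle\Big)^{q^j}\Big)^q,\qquad
E_l\langle i\rangle=\Big(r_i^{q^d}+\frac1Q\sum_{j=1}^d\omega_{lj}r_{i+j}^{q^{d-j}}\Big)^Q .
\end{equation}

\emph{Claim.} The following holds for large $m$ and small $\ep$. Suppose that $r_0=1$, that $0\le r_i\le2/3$ for $-L<i\le d$ with $i\ne0$, and that \eqref{eq:rec} holds for $t>d$. Then $r_t\le1/2$ for $d<t<L$, $r_L>1$, and
\[
\big\|(r_{L+j}/r_L^{q^j})_{j=1}^d-\hat f(r_1,\dots,r_d)\big\|<\tau' .
\]

To prove it, proceed by induction on $t\in(d,L+d]$. The indices $i=t-L-j$ in \eqref{eq:rec} lie in $(-L,d]$, and $i+d<\min\{t,L\}$. Hence $r_i,\dots,r_{i+d}\le1$. If $i\ne0$, then
\[
E_l\langle i\rangle\le(2/3+O(1/Q))^Q\to0\qquad(m\to\infty).
\]
The index $i=0$ occurs only for $t=L+j$, and $E_l\langle0\rangle\to e^{\langle\omega_l,\chi(\xi)\rangle}$ uniformly in $\xi=(r_1,\dots,r_d)$. Consequently, as $m\to\infty$ and $\ep\to0$, we have uniformly $r_t\to0$ for $d<t<L$ and $r_{L+j}\to S_j(\xi)^{q^{j+1}}$ for $0\le j\le d$. Step 1 gives the claim. Fix such $m$ and $\ep$, with $\ep<\tau'$.

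\paragraph{Step 3: a trapping set.}
Given $s\ge0$, start the network at time $1$ with $Y^1=s^b$ and $r_1=1$. Then \eqref{eq:rec} holds for $t>L+d$. Define the continuous functions
\[
\rho_t(s)=r_t/r_L^{q^{t-L}},\qquad \xi(s)=(\rho_{L+1}(s),\dots,\rho_{L+d}(s)).
\]
Call $s$ \emph{good} if $\rho_t(s)\le2/3$ for $1\le t\le L+d$, $t\neq L$. Call it \emph{strictly good} if all these inequalities are strict. The claim, applied to the sequence $(\rho_{L+t})_t$, shows that
\begin{equation}\label{eq:good}
s\text{ good}\ \Longrightarrow\ g^L(s)\text{ strictly good and }\|\xi(g^Ls)-\hat f(\xi(s))\|<\tau' .
\end{equation}

We need two kinds of initial state. First, the state $0$ at time $0$ corresponds to $r_0=1$ and $r_i=0$ for $i<0$. It gives $r_t=(\ep r_{t-1})^q\le\ep$ for $1\le t\le d$. By the claim, $g(0)$ is strictly good and $\xi(g(0))$ is close to $\hat f(0)=\xi_0$.

Second, for $z\in I$, feed an empty network the values $r_{-L}=1$ and $r_{-L+j}=z_j-0.3$ for $1\le j\le d$. Then let it run until time $0$. The resulting state $s_z$ is continuous in $z$. Two applications of the claim show that $g(s_z)$ is strictly good and that $\xi(g(s_z))$ is close to $\hat f(\hat f(z-0.3))=z$. In both cases the error tends to zero with $\tau'$.

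On the nonnegative orthant, $\|\tilde s\|_\pi\ge\ep^a$, and $\tilde s_i$ depends only on earlier coordinates. We can therefore choose $M_1,\dots,M_n$ successively so that $\cK=\prod_i[0,M_i]$ contains every $s_z$ and $g(\cK)\subset\prod_i[0,M_i-1]$. Let $O$ be the set of strictly good $s\in\prod_i[0,M_i)$ with $\xi(s)\in J$. It is relatively open in the orthant. By \eqref{eq:good}, $g^L(\bar O)$ is a compact subset of $O$.

\paragraph{Step 4: transfer to a hypergraph.}
Apply Lemma~\ref{lem:real}(A) to $\cK$, and put
\[
\cO=\{x\in\cX:x>0,\ \Pi(x)\in O\},\qquad \Xi=\operatorname{pr}\circ\,\xi\circ\Pi,\qquad x_z=\iota(s_z).
\]
For a small enough tolerance, orbits starting in $\cO$ stay in $\cX$ and their images under $\Pi$ stay in $\cK$. By uniform continuity of $g$ on $\cK$, the point $\Pi(T^Lx)$ is then as close as we wish to $g^L(\Pi(x))$. Step 3 now gives (i)--(iii). The rescaling after \eqref{eq:free} produces the prescribed $\alpha$. \qed

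\begin{proof}[Proof of Corollary \ref{cor:chaos}]
Take $d=1$ and $\tau=0.1$. For robust failure, let $f=1$ on $[0,1/3]$, $f=0$ on $[2/3,1]$ and $\xi_0=0$. For every start near $u$, the values $\Xi(x^{tL})$ alternate between these two intervals. For chaos, let $f(0.2)=f(0.8)=0$ and $f(0.4)=f(0.6)=1$. Apply Lemma~\ref{lem:cover} to $T^L$ on $\cO$, with the intervals $[0.2,0.4]$, $[0.6,0.8]$ and the path in (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:signed}}

Consider the network with $n=2$, $A_{21}=R>0$, $v=(1,-1)$ and $\pi=(\ep^2,1)$. Then $|g(s)_2|\le1$ and
\[
g(s)_1=h(s_1),\qquad h(z)=\big(\ep^2+|R[z]^b-1|^{2a}\big)^{-1/2}.
\]

(i) Take $\ep=0$. The function $h$ has a pole at $z_*=R^{-1/b}$ and tends to $0$ at infinity. Fix $R$ so small that $h(2)<2<z_*$, and choose $z_1>z_*$ with $h(z_1)<2$. For small $\kappa>0$ we have $h(z_*\pm\kappa)>z_1$. Let
\[
I_0=[2,z_*-\kappa],\qquad I_1=[z_*+\kappa,z_1],\qquad \cK=\{0\}\cup\big((I_0\cup I_1)\times[-2,2]\big).
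\]
Apply Lemma~\ref{lem:real}(B) with a small tolerance. The hypotheses of Lemma~\ref{lem:cover} hold for $S=T$ and $\Xi=\Pi_1$ on $\{x\in\cX:|\Pi_2(x)|\le2\}$, with the path $\iota(z,0)$, $z\in I_0$. So the instance is chaotic.

(ii) Let $(a,b)=(1/p,p)$, and choose $\ep\in(0,1)$ with $1+\ep^2<2^{2/p}$. Put $J=[2^{-1/p},2/\ep]$. As $R\to\infty$, uniformly for $z\in J$, we have $h(z)\to0$ and $Rh(z)^p\to z^{-p}$. Therefore
\[
h(h(z))\to\big(\ep^2+|z^{-p}-1|^{2/p}\big)^{-1/2}\in\big[(1+\ep^2)^{-1/2},\,1/\ep\big]\subset\operatorname{int}J .
\]
Fix $R$ such that $h(J)\cap J=\emptyset$ and $h(h(J))\subset\operatorname{int}J$. Note that $h(0)=(1+\ep^2)^{-1/2}\in\operatorname{int}J$.

The map $g$ sends $\cK=[-2/\ep,2/\ep]\times[-2,2]$ into its interior. Apply Lemma~\ref{lem:real}(C) with a small tolerance. For every start near $u$, the value $\Pi_1(x^t)$ lies in $J$ at even times and stays a fixed distance from $J$ at odd times. Since $N(u_0)$ can be arbitrarily large, $\alpha$ can be arbitrarily small. \qed

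\section{Proof of Theorem \ref{thm:two}}

\paragraph{A planar flow.}
For small $\kappa>0$, consider the vector field $\mathcal V$ given by
\begin{equation}\label{eq:ode}
\dot X=4-(1+\Gamma)X,\qquad \dot Y=\kappa-\Gamma Y,\qquad \Gamma=Y^2-X+\tfrac{11}4 .
\end{equation}
For large $M$, it points strictly inward on every side of the polygon
\[
0\le Y\le M,\qquad 0\le X\le1+4Y/\kappa .
\]
On the slanted side, the derivative of $X-4Y/\kappa$ is $-\Gamma-X=-Y^2-11/4<0$. The other sides are immediate.

An equilibrium in the polygon has $\Gamma>0$, $X=4/(1+\Gamma)$ and $Y=\kappa/\Gamma$. Thus
\[
\kappa^2=\Gamma^2\Big(\Gamma+\frac4{1+\Gamma}-\frac{11}4\Big).
\]
The bracket is at least $1/4$, so $\Gamma\le2\kappa$. The right side increases near $\Gamma=0$, so the equilibrium is unique for small $\kappa$. As $\kappa\to0$, it satisfies $X\to4$ and $Y^2\to5/4$. The trace and determinant of the Jacobian are
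\[
X-1-2\Gamma-2Y^2\to\tfrac12,\qquad 2Y^2(1+\Gamma)-\Gamma(X-1-\Gamma)\to\tfrac52 .
\]
Fix $\kappa$ so that the equilibrium is repelling. Remove from the polygon a small open ellipse around it, across whose boundary the flow leaves the ellipse. We obtain a compact forward-invariant set $\cK$ on which $\mathcal V\ne0$, and the time-one map sends $\cK$ into its interior.

\paragraph{The hypergraph.}
Take a hyperedge of size $k$ contained in one of size $k'$, both of weight one. On this block, the linear map $P$ has rank two, with nonzero eigenvalues $1$ and $\lambda_0=(k'-k)/(2k')$. Direct substitution shows that corresponding eigenvectors have hyperedge means $(1,1)$ and $(k',-k)$. In the bilinear form associated with $\varphi$,
\[
\langle x,x'\rangle=\sum_ew(e)\mu_e(x)\mu_e(x'),
\]
their product is $k'-k\ne0$.

Take two copies of the block. Join them by a hyperedge of size $k'$ that meets both copies, together with its mirror image, each of small weight $\eta$. The map $P$ is self-adjoint and positive semidefinite in the degree-weighted inner product, whose norm we denote by $\|\cdot\|_D$. It commutes with the exchange of the copies.

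On the antisymmetric vectors, the eigenvalues $1$ and $\lambda_0$ are simple at $\eta=0$. They continue to eigenvalues $1-\omega$ and $\lambda$, with eigenvectors $v_1$ and $v_0$. Connectedness gives $\omega>0$, and $\omega\to0$, $\lambda\to\lambda_0$ as $\eta\to0$. Let $v_2$ be a constant vector, so that $Pv_2=v_2$ and $\langle v_2,v_0\rangle=\langle v_2,v_1\rangle=0$. Scale the vectors so that
\[
\langle v_0,v_0\rangle=1,\qquad \langle v_0,v_1\rangle=-\frac1{1-\lambda},\qquad \langle v_2,v_2\rangle=\frac2{1-\lambda}.
\]
They stay bounded as $\eta\to0$, because $k'-k\ne0$. For small $\eta$, all other eigenvalues lie in $[0,2/3]$. Use \eqref{eq:free} with
\[
u_0=\big(1-\lambda+\tfrac{11}4\omega\big)v_0+4\omega^2v_1+\kappa\,\omega^{3/2}v_2 .
\]
Then $N(u_0)\to1-\lambda_0$, so $\alpha\to1/(2-\lambda_0)=2k'/(3k'+k)$.

\paragraph{The iteration follows the flow.}
Write $x=\sigma v_0+\omega Xv_1+\sqrt\omega\,Yv_2+z$, with $z$ in the span of the other eigenvectors. Suppose that $(X,Y)$ is within distance one of $\cK$ and that
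\begin{equation}\label{eq:slab}
\sigma>0,\qquad|\varphi(x)-1|<\omega^2,\qquad\|z\|_D<\omega^2 .
\end{equation}
Then $\sigma=1+O(\omega)$ and
\[
\varphi(x)=\sigma+\frac{\omega(Y^2-X)}{1-\lambda}+O(\omega^2).
\]
The same expansion for $Px+u_0$, after eliminating $\sigma$, gives
\[
\varphi(Px+u_0)=\lambda\sigma+1-\lambda+\tfrac{11}4\omega+\frac{\omega(Y^2-X)}{1-\lambda}+O(\omega^2)=1+\omega\Gamma+O(\omega^2).
\]
Hence $T(x)$ again satisfies \eqref{eq:slab}, and its coordinates are
\[
\frac{\big((1-\omega)X+4\omega,\ Y+\kappa\omega\big)}{1+\omega\Gamma+O(\omega^2)}=(X,Y)+\omega\mathcal V(X,Y)+O(\omega^2).
\]
This is an Euler step for \eqref{eq:ode}. By the usual error bound, for small $\omega$, any $\lfloor1/\omega\rfloor$ steps that start in $\cK$ stay within $O(\omega)$ of $\cK$ and end in $\cK$. Since $\mathcal V$ does not vanish on $\cK$, every step moves $(X,Y)$ by at least a fixed multiple of $\omega$. The orbit therefore does not converge.

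The default start satisfies \eqref{eq:slab} and has $(X,Y)=(4\omega,\kappa\omega)/N(u_0)$, which lies in the interior of $\cK$. These conditions are open, so the failure is robust. \qed

\section{Proof of Theorems \ref{thm:fix} and \ref{thm:main}}

\paragraph{Positive inputs with $q\le1$.}
We recall the argument of \cite{nhols}, which applies to both $\varphi$ and $\psi$. The map $P$ is bounded on the positive slice $\{N=1\}$. Hence $T$ maps this slice into a compact subset of itself, and $\alpha P(x)\le\theta\tilde x$ on it for some $\theta<1$.

For distinct points $x,x'$ of the slice, let $m$ and $M$ be the smallest and largest entries of $x/x'$. Monotonicity of $N$ gives $m\le1\le M$. Since $q\le1$, the entries of $\tilde x/\tilde x'$ lie between $\theta m+1-\theta$ and $\theta M+1-\theta$. So $T$ strictly decreases the Hilbert distance $\log(M/m)$. A strictly distance-decreasing self-map of a compact metric space has a fixed point that attracts every orbit.

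\paragraph{An ascent lemma.}
``Definable'' refers to the real field with exponentiation, which is o-minimal \cite{wilkie}. Functions built from sums, products, absolute values and real powers are definable. We use Kurdyka's inequality \cite[Theorem 1]{kurdyka}: if $f>0$ is definable and $C^1$ on a bounded open set, there is a positive, increasing, definable $C^1$ function $\Psi$ such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f$ is small enough. We may take $\Psi$ concave. Indeed, $\Psi'$ is monotone near zero, and if it is nondecreasing then a linear function can replace $\Psi$.

\begin{lemma}\label{lem:ascent}
Let $r>1$ and $m_i>0$. Let $G$ be convex and definable, and $C^1$ on a definable open set containing a sequence $(z^t)$. Suppose that $\sum_im_i|z_i^t|^r=1$ and
\[
\partial_iG(z^t)=\Lambda_tm_i[z_i^{t+1}]^{r-1},\qquad\Lambda_t>0 .
\]
Then $G(z^t)$ is nondecreasing. If $r\le2$, then $z^t$ converges.
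\end{lemma}

\begin{proof}
Rescale the coordinates so that $m_i=1$. Let $B(s,s')=(|s|^r-|s'|^r)/r-[s']^{r-1}(s-s')\ge0$. By convexity,
\[
G(z^{t+1})-G(z^t)\ge\langle\nabla G(z^t),z^{t+1}-z^t\rangle=\Lambda_t\sum_iB(z_i^t,z_i^{t+1})\ge0 .
\]

Now let $r\le2$. We use the substitution $\nu^t=[z^t]^{r/2}$, familiar from the analysis of the $p$-Laplacian. There are constants $c,C>0$ with
\[
B(s,s')\ge c\big([s]^{r/2}-[s']^{r/2}\big)^2,\qquad
|s|^{1-r/2}\big|[s']^{r-1}-[s]^{r-1}\big|\le C\big|[s']^{r/2}-[s]^{r/2}\big| .
\]
By homogeneity it suffices to check these on the unit circle. They follow from Taylor expansion near $s=s'\ne0$ and from compactness elsewhere.

The function $\hat G(\nu)=G([\nu/\|\nu\|_2]^{2/r})$ is $C^1$ on a bounded definable open set containing all $\nu^t$, since $2/r\ge1$. Its gradient at $\nu^t$ is the component orthogonal to $\nu^t$ of the entrywise product $(2\Lambda_t/r)|z^t|^{1-r/2}[z^{t+1}]^{r-1}$. As $|z^t|^{1-r/2}[z^t]^{r-1}=\nu^t$, the two inequalities give
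\[
\hat G(\nu^{t+1})-\hat G(\nu^t)\ge c\Lambda_t\|\nu^{t+1}-\nu^t\|^2,\qquad
\|\nabla\hat G(\nu^t)\|\le2C\Lambda_t\|\nu^{t+1}-\nu^t\| .
\]
Let $f=\lim_t\hat G(\nu^t)-\hat G$ and $f_t=f(\nu^t)$. If some $f_t=0$, the sequence is constant from then on. Otherwise, apply Kurdyka's inequality on $\{f>0\}$. For large $t$,
\[
\Psi(f_t)-\Psi(f_{t+1})\ge\Psi'(f_t)(f_t-f_{t+1})\ge\frac c{2C}\|\nu^{t+1}-\nu^t\| .
\]
The left side is summable, so $\nu^t$ and $z^t$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
If $\max\{a,b\}<1$, then $q<1$, and the positive case was treated above. So assume $\max\{a,b\}\ge1$. Sums below also run over the columns. Write $x^{t+1}=\tilde x^t/c_t$ and $\mu^t=\mu(x^t)$. For $t\ge1$ we have $\sum_ew(e)|e||\mu_e^t|^{1+1/a}=1$. Define the convex $C^1$ function
\[
G_1(\mu)=\frac1{b+1}\sum_i\delta_i\Big|\frac\alpha{\delta_i}\sum_{e\ni i}w(e)\mu_e+(1-\alpha)u_i\Big|^{b+1}.
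\]
It satisfies
\[
\partial_eG_1(\mu^t)=\alpha w(e)\sum_{i\in e}[\tilde x^t_i]^b=\alpha c_t^b\,w(e)|e|\,[\mu_e^{t+1}]^{1/a}.
\]
By Lemma~\ref{lem:ascent} with $r=1+1/a$, the sequence $G_1(\mu^t)$ is nondecreasing for $t\ge1$. Since $\nabla G_1(\mu^1)\ne0$, the point $\mu^1$ is not a minimizer, so $G_1$ has no critical point in $\{G_1\ge G_1(\mu^1)\}$. By compactness, $c_t$ is bounded away from zero, and hence $x^t$ is bounded. If $a\ge1$, the lemma shows that $\mu^t$ converges. Then $\tilde x^t$ and $x^t$ converge as well.

If $b\ge1$, let $y^t$ be the positive multiple of $[x^t]^b$ with $\sum_i\delta_i|y^t_i|^{1+1/b}=1$. Define
\[
G_2(y)=\alpha\Big(\sum_ew(e)|e|\,\Big|\frac1{|e|}\sum_{i\in e}y_i\Big|^{1+a}\Big)^{1/(1+a)}+(1-\alpha)\sum_i\delta_iu_iy_i .
\]
This function is convex, and it is $C^1$ where its first term is positive, which includes every $y^t$ with $t\ge1$. Its gradient is invariant under positive scaling. Using $\psi(x^t)=1$, we get $\partial_iG_2(y^t)=\delta_i\tilde x_i^t$, and $\tilde x^t$ is a positive multiple of $[y^{t+1}]^{1/b}$. The lemma with $r=1+1/b$ shows that $y^t$ converges. So the direction of $x^t$ converges. As $x^t$ is bounded and $\psi(x^t)=1$, the function $\psi$ is positive at the limiting direction, and $x^t$ converges.
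\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Positive inputs with $ab\le1$ were treated above. If $a=1$ and every hyperedge has size $k$, then $\varphi$ for the weights $w$ equals $\psi$ for the weights $w/k$, and $P$ is the same for both. Theorem~\ref{thm:fix} then gives convergence. In every remaining case, Corollary~\ref{cor:chaos} or Theorem~\ref{thm:signed}(i) provides an orbit that does not converge.
\end{proof}

\end{document}
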